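# Exact convergence rates of Newton's method for a class of critical algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for the maximal solution of a real algebraic Riccati equation whose closed-loop matrix has eigenvalues on the imaginary axis. We assume that each of these eigenvalues is semisimple, or has a single Jordan block of size two, or is zero and has a single Jordan block of any size. Let $p$ be the size of the largest of these blocks. For every stabilizing initial guess, the error after $k$ steps lies between two positive multiples of $2^{-k/p}$. If $p\le3$, the error multiplied by $2^{k/p}$ has a nonzero limit, so the ratio of successive errors tends to $2^{-1/p}$. If $p=1$, the error equals $2^{-k}Z$ for a fixed matrix $Z$, up to a remainder of at most $2^{-k^2/2+O(k)}$. This bound is sharp, and it also holds for the error of a double Newton step.

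## 1. Introduction and review

Consider the algebraic Riccati equation

$$\mathcal R(X)=XDX-XA-A^TX-C=0, \tag{1.1}$$

where $A,C,D$ are real $n\times n$ matrices, $C$ and $D$ are symmetric, and $X$ is sought in the space $\mathcal S$ of real symmetric matrices. The derivative of $\mathcal R$ is

$$\mathcal R'_X(S)=-S(A-DX)-(A-DX)^TS,$$

and Newton's method is

$$X_{k+1}=X_k-H_k,\qquad H_k=(\mathcal R'_{X_k})^{-1}\mathcal R(X_k). \tag{1.2}$$

Throughout the paper we assume that $D\ge0$, that $(A,D)$ is stabilizable, and that $\mathcal R(X)\le0$ has a symmetric solution. A matrix is *stable* if its eigenvalues have negative real parts. We call $X_0\in\mathcal S$ *stabilizing* if $A-DX_0$ is stable. We shall use two classical results.

**Theorem 1.1** ([7, Chapters 7 and 9]; see [3, §1]). *Equation (1.1) has a maximal symmetric solution $X_+$. It is the only symmetric solution $X$ for which the spectrum of $A-DX$ lies in the closed left half-plane. If $X_0$ is stabilizing, then (1.2) is well defined, every $X_k$ is stabilizing, $X_1\ge X_2\ge\cdots$, and $X_k\to X_+$.*

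**Theorem 1.2** ([7, p. 100]). *If the square matrices $F$ and $G$ have no common eigenvalue, then $SF-GS=0$ implies $S=0$.*

Put $A_+=A-DX_+$, and call an eigenvalue of $A_+$ *critical* if it lies on the imaginary axis. If there are no critical eigenvalues, the convergence is quadratic. Otherwise $\mathcal R'_{X_+}$ is singular, and we write $\mathcal N$ for its kernel and $\mathcal M$ for its range. Guo and Lancaster proved the following theorem, using the local theory of Newton's method at singular points [1], [5].

**Theorem 1.3** ([3, Theorems 2.1 and 2.4]). *Suppose that all elementary divisors of the critical eigenvalues are linear. Then $\mathcal S=\mathcal N\oplus\mathcal M$. Let $P_{\mathcal N},P_{\mathcal M}$ be the associated projections. If the convergence is not quadratic, then $\|(\mathcal R'_{X_k})^{-1}\|=O(\|X_k-X_+\|^{-1})$ and*

$$\frac{\|X_{k+1}-X_+\|}{\|X_k-X_+\|}\to\frac12,\qquad \frac{\|P_{\mathcal M}(X_k-X_+)\|}{\|P_{\mathcal N}(X_k-X_+)\|^2}\to0 .$$

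Guo [2] obtained a corresponding result for the discrete equation, and $1/2$ is the rate usually quoted for the critical case [8]. For the doubling algorithm, which is a different iteration, a linear convergence bound is available also for nonlinear divisors [4].

For Newton's method, nonlinear divisors change the rate. In [3] the example

$$A=N,\qquad D=e_1e_1^T,\qquad C=0 \tag{1.3}$$

was considered, where $e_i$ are the unit vectors and $N$ is the shift with $Ne_i=e_{i+1}$ and $Ne_n=0$. Here $X_+=0$. Numerical experiments led its authors to suggest the ratio $2^{-1/n}$, which they verified for $n=2$ and a special family of initial guesses. We know of no published proof of an exact rate in the presence of a nonlinear divisor beyond that example.

We determine the exact rate, from every stabilizing initial guess, under the following condition.

**Condition (J).** *There is at least one critical eigenvalue, and each critical eigenvalue $\lambda$ is of one of these types:*

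- (i) *all elementary divisors of $\lambda$ are linear;*
- (ii) *$\lambda$ has exactly one elementary divisor, and its degree is two;*
- (iii) *$\lambda=0$, and it has exactly one elementary divisor, of any degree.*

Different types may occur in the same equation. The condition covers the critical equations of Theorem 1.3, and it covers (1.3) for every $n$. If $D$ has rank one, stabilizability allows only one divisor for each critical eigenvalue. The only restriction is then that the nonzero critical eigenvalues be at most double.

With $p$ the highest degree that occurs, we show that the error has exact order $2^{-k/p}$, and that the ratio of successive errors converges if $p\le3$. We do not settle the problem for all Jordan structures. A nonzero eigenvalue with a divisor of degree three or more is not covered. Neither is an eigenvalue with several divisors of which at least one is nonlinear. For $p\ge4$ we do not prove that the ratio of successive errors has a limit.

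## 2. The rate of convergence of the Newton sequence

We use the Euclidean and spectral norms. The symbols $O$, $o$ and $\asymp$ refer to $k\to\infty$, where $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Constants may depend on $A,C,D$ and $X_0$. Elementary divisors are taken over $\mathbb C$.

**Theorem 2.1.** *Assume Condition (J), let $p$ be the highest degree of the elementary divisors of the critical eigenvalues, and let $X_0$ be stabilizing.*

1. *There are positive constants $\kappa_1,\kappa_2,\kappa_3$ such that, for all $k$,*
$$\kappa_12^{-k/p}\le\|X_k-X_+\|\le\kappa_22^{-k/p},\qquad \|(\mathcal R'_{X_k})^{-1}\|\le\kappa_3\|X_k-X_+\|^{1-2p}.$$

2. *If $p\le3$, then $2^{k/p}(X_k-X_+)$ converges to a nonzero matrix $Z\ge0$ in $\mathcal N$. The rank of $Z$ is the number of elementary divisors of degree $p$ that belong to critical eigenvalues. In particular, in any norm,*
$$\lim_{k\to\infty}\frac{\|X_{k+1}-X_+\|}{\|X_k-X_+\|}=2^{-1/p}.$$

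3. *If $p=1$, there is a constant $\kappa$ such that, for all $k\ge1$,*
$$\|X_k-X_+-2^{-k}Z\|\le\kappa^k2^{-k^2/2}.$$

For $p=1$ this gives all the conclusions of Theorem 1.3 about the Newton sequence, without the assumption that the convergence is not quadratic. Moreover, the last limit in Theorem 1.3 holds with any exponent in place of $2$.

The proof examines the error on one critical root subspace at a time. Write

$$D=BB^T\ \ (B\in\mathbb R^{n\times m}),\qquad E_k=X_k-X_+,\qquad \varepsilon_k=\|E_k\|,\qquad A_k=A_+-DE_k,$$

and let $\mathcal L(S)=SA_++A_+^TS$. Since $\mathcal R(X_++E)=EDE-\mathcal L(E)$, the iteration (1.2) takes the familiar form

$$\mathcal L(E_{k+1})=E_{k+1}DE_k+E_kDE_{k+1}-E_kDE_k=E_{k+1}DE_{k+1}-H_kDH_k. \tag{2.1}$$

For $k\ge1$, Theorem 1.1 gives $E_k\ge E_{k+1}\ge0$ and $\|H_k\|\le\varepsilon_k$. Also $\varepsilon_k\to0$, and $\varepsilon_k>0$ because $A_k$ is stable and $A_+$ is not.

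If $\lambda$ is critical, then $\bar\lambda=-\lambda$, so

$$\mathcal L(S)=S(A_+-\lambda I)+(A_+-\lambda I)^*S. \tag{2.2}$$

For each eigenvalue $\lambda$ of $A_+$, let the columns of $V_\lambda$ be a basis of its root subspace.

**Lemma 2.2.** *The expression $\|\mathcal L(S)\|+\sum_\lambda\|V_\lambda^*SV_\lambda\|$, with the sum taken over the critical eigenvalues, is a norm on $\mathcal S$. If $S\in\mathcal N$, then $V_\mu^*SV_\lambda=0$ unless $\mu=\lambda$ and $\lambda$ is critical.*

*Proof.* If $\mathcal L(S)=0$, Theorem 1.2 gives $V_\mu^*SV_\lambda=0$ unless $\lambda+\bar\mu=0$. As the spectrum lies in the closed left half-plane, this equality forces $\mu=\lambda$ and $\operatorname{Re}\lambda=0$. Both statements follow. □

**Lemma 2.3.** *Let $\lambda$ be critical, and let $v$ and $w$ be nonzero vectors with $(A_+-\lambda I)v=0$ and $(A_+-\lambda I)^*w=0$. Then $B^Tw\ne0$, and*

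$$\|B^TE_{k+1}v\|=\|B^TH_kv\|,\qquad 0<\|B^TE_kv\|\le2\|B^TE_{k+1}v\|.$$

*Proof.* If $B^Tw=0$ or $B^TE_kv=0$, then $\lambda$ is an eigenvalue of the stable matrix $A_k$, which is impossible. By (2.2) we have $v^*\mathcal L(E_{k+1})v=0$, so the equality follows from (2.1). The last inequality follows from $E_k=E_{k+1}+H_k$. □

We now normalize the bases.

- If $\lambda$ is of type (i), choose a basis $W$ of $\operatorname{Ker}(A_+-\lambda I)^*$ with $W^*DW=I$. Then choose $V=V_\lambda$ with $V^*W=I$.
- If $\lambda$ has a single divisor of degree $q\ge2$, choose $w\in\operatorname{Ker}(A_+-\lambda I)^*$ with $\|B^Tw\|=1$. Then choose $V=V_\lambda=(v_1,\dots,v_q)$ with
$$(A_+-\lambda I)v_i=v_{i+1},\qquad v_{q+1}=0,\qquad v_1^*w=1.$$
These vectors are taken real if $\lambda=0$.

In the two cases, respectively, we have for all vectors $x$

$$x-WV^*x=O(\|(A_+-\lambda I)^*x\|),\qquad x-(v_1^*x)w=O(\|(A_+-\lambda I)^*x\|). \tag{2.3}$$

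Indeed, each left side is linear in $x$ and vanishes on $\operatorname{Ker}(A_+-\lambda I)^*$. In both cases we put $Y_k=V^*E_kV$.

**Lemma 2.4.** *Let $\lambda$ be of type (i). Then $\|Y_{k+1}\|/\|Y_k\|\to1/2$. If $\sum\varepsilon_k<\infty$, then $2^kY_k$ tends to a positive definite matrix $Y_\infty$, and, uniformly in $S\in\mathcal S$,*

$$\|V^*SV\|=O\big(2^k\|V^*(SDE_k+E_kDS)V\|+\|\mathcal L(S)\|\big)+o(\|S\|). \tag{2.4}$$

*Proof.* Let $G_k=B^TE_kV$. By Lemma 2.3, $G_k$ has full column rank, so $Y_k>0$ for $k\ge1$. The same lemma shows that $4^kG_k^*G_k$ is nondecreasing and that

$$G_{k+1}^*G_k+G_k^*G_{k+1}=G_k^*G_k. \tag{2.5}$$

For $x=E_kV\xi$, equations (2.1) and (2.2) and Lemma 2.3 give

$$(A_+-\lambda I)^*x=E_kBG_k\xi-H_{k-1}B(G_{k-1}-G_k)\xi=O(\varepsilon_{k-1}\|x\|).$$

By (2.3), $x=WY_k\xi+O(\varepsilon_{k-1}\|Y_k\xi\|)$ for large $k$, uniformly in $\xi$. Thus

$$E_kV=\big(W+O(\varepsilon_{k-1})\big)Y_k. \tag{2.6}$$

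Substitute this into (2.5), and use $W^*DW=I$ and $Y_{k+1}\le Y_k$. For $T=Y_{k+1}-\frac12Y_k$ we obtain

$$TY_k+Y_kT=MY_k+Y_kM^*,\qquad M=O(\varepsilon_{k-1}\|Y_k\|).$$

In an orthonormal eigenbasis of $Y_k$, with eigenvalues $\mu_i>0$, this reads

$$t_{ij}=\frac{m_{ij}\mu_j+\mu_i\overline{m_{ji}}}{\mu_i+\mu_j}.$$

Hence $Y_{k+1}=\frac12Y_k+O(\varepsilon_{k-1}\|Y_k\|)$, which proves the first statement.

If $\sum\varepsilon_k<\infty$, this recurrence shows that $2^kY_k$ is bounded, and then that it converges. By (2.6), $2^kE_kV\to WY_\infty$. Thus $Y_\infty^2$ is the limit of the nondecreasing positive definite matrices $4^kG_k^*G_k$, and $Y_\infty>0$.

Finally, let $\hat S=V^*SV$. By (2.2) and (2.3), $SV=W\hat S+O(\|\mathcal L(S)\|)$. Therefore

$$2^kV^*(SDE_k+E_kDS)V=\hat SY_\infty+Y_\infty\hat S+O(\|\mathcal L(S)\|)+o(\|S\|).$$

The map $\hat S\mapsto\hat SY_\infty+Y_\infty\hat S$ is invertible, so (2.4) follows. □

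The main work lies in the corresponding statement for a nonlinear divisor.

**Lemma 2.5.** *Let $\lambda$ be of type (ii) or (iii), with a divisor of degree $q\ge2$, and put $a_k=v_1^*E_kv_1$.*

1. *We have $Y_k=a_ke_1e_1^T+O(a_k^2)$ and $a_{k+1}\asymp a_k$, and $a_k=O(r^k)$ for some $r<1$.*

*If $\sum\varepsilon_k<\infty$, the following also hold.*

2. *We have $a_k\asymp2^{-k/q}$. If $q\le3$, then $2^{k/q}a_k$ has a positive limit.*
3. *Suppose that, along a subsequence, $S_k\in\mathcal S$, $\|S_k\|=1$ and $S_kA_k+A_k^TS_k=o(2^{-k(2-1/q)})$. Then $V^*S_kV\to0$ along that subsequence.*

The proof occupies the appendix.

*Proof of Theorem 2.1.* Let $s_k=\sum_\lambda\|V_\lambda^*E_kV_\lambda\|$, summed over the critical eigenvalues. By Lemmas 2.4 and 2.5(1), $s_{k-1}=O(s_k)$ and $s_k$ decays geometrically. Lemma 2.2 and (2.1) give $\varepsilon_k=O(s_k+\varepsilon_{k-1}^2)$. So, for some constant $K$,

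$$\frac{\varepsilon_k}{s_k}\le K+K\varepsilon_{k-1}\frac{\varepsilon_{k-1}}{s_{k-1}}.$$

Since $\varepsilon_k\to0$, the quotient $\varepsilon_k/s_k$ is bounded. Clearly $s_k=O(\varepsilon_k)$, so $\varepsilon_k\asymp s_k$, and $\sum\varepsilon_k<\infty$. The remaining parts of the two lemmas now apply. They give $\varepsilon_k\asymp2^{-k/p}$, which is the first estimate in part 1.

Suppose the second estimate fails. Then along a subsequence there are $S_k\in\mathcal S$ with $\|S_k\|=1$ and

$$R_k:=S_kA_k+A_k^TS_k=o(2^{-k(2-1/p)}).$$

We have $\mathcal L(S_k)=R_k+S_kDE_k+E_kDS_k\to0$. For an eigenvalue of type (i),

$$V^*(S_kDE_k+E_kDS_k)V=-V^*R_kV=o(2^{-k}),$$

so $V^*S_kV\to0$ by (2.4). For the other critical eigenvalues the same conclusion follows from Lemma 2.5(3), since $q\le p$. Lemma 2.2 gives $S_k\to0$, a contradiction. This proves part 1.

Let $p\le3$. By the two lemmas, each sequence $2^{k/p}V_\lambda^*E_kV_\lambda$ converges. Its limit is positive definite if $p=1$. If $p\ge2$, the limit has rank one when $\lambda$ has a divisor of degree $p$, and is zero otherwise. Also $\mathcal L(2^{k/p}E_k)\to0$ by (2.1). Both statements of Lemma 2.2 together now give part 2.

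Let $p=1$, and put $U_k=2E_{k+1}-E_k$. Equation (2.1) can be written as

$$2\mathcal L(E_{k+1})=U_kDE_k+E_kDU_k. \tag{2.7}$$

By (2.2), $V^*(U_kDE_k+E_kDU_k)V=0$ for each critical eigenvalue. Hence (2.4) and Lemma 2.2 give $\|U_k\|=O(\|\mathcal L(U_k)\|)$. Applying (2.7) at two consecutive steps, we also have

$$\mathcal L(U_k)=2\mathcal L(E_{k+1})-\mathcal L(E_k)=O(\varepsilon_k\|U_k\|+\varepsilon_{k-1}\|U_{k-1}\|).$$

It follows that $\|U_k\|\le K2^{-k}\|U_{k-1}\|$ for large $k$, with some constant $K$. Thus, for a suitable $\kappa$,

$$\|U_k\|\le\kappa^k2^{-k^2/2},\qquad k\ge1. \tag{2.8}$$

Since $2^{j+1}E_{j+1}-2^jE_j=2^jU_j$, we have

$$E_k-2^{-k}Z=-\sum_{j\ge k}2^{j-k}U_j=O(\|U_k\|).$$

Part 3 follows after enlarging $\kappa$. □

## 3. Consequences for the modified Newton method

Algorithm 3.3 of [3] generates the ordinary Newton sequence, but at each iteration it also tests the double step $X_k-2H_k$. It stops as soon as one of the two residuals has norm less than a tolerance $\epsilon$. For $p=1$, Theorems 2.4 and 3.2 of [3] bound the error of the double step by $o(\varepsilon_k)$. We can now give a much smaller bound, and identify the correct step length for $p=2,3$.

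**Theorem 3.1.** *Assume the hypotheses of Theorem 2.1.*

1. *If $p=1$, then $\|X_k-2H_k-X_+\|\le\kappa^k2^{-k^2/2}$ for $k\ge1$. In exact arithmetic, as $\epsilon\to0$, the modified algorithm stops after at most $\sqrt{2\log_2(1/\epsilon)}+O(1)$ iterations. The unmodified method needs $\frac12\log_2(1/\epsilon)+O(1)$ iterations to pass the same test.*
2. *If $p\le3$ and $t$ is fixed, then $X_k-tH_k-X_+=o(\varepsilon_k)$ if and only if $t=(1-2^{-1/p})^{-1}$.*

*Proof.* We have $X_k-2H_k-X_+=U_k$, and $\mathcal R(X_++U_k)=O(\|U_k\|)$. So the first two assertions of part 1 follow from (2.8).

By (2.1), $\mathcal R(X_{k+1})=H_kDH_k$, and therefore $4^k\mathcal R(X_k)\to ZDZ$. This limit is nonzero because $B^TZV=B^TWY_\infty\ne0$. This proves the third assertion.

For part 2, observe that $2^{k/p}(E_k-tH_k)\to\big(1-t(1-2^{-1/p})\big)Z$. □

For $p=2$, the step length in part 2 is $2+\sqrt2$.

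## 4. Examples

In each example $C=0$, and $X_+=0$ by Theorem 1.1.

**Example 4.1.** For equation (1.3), the eigenvalue $0$ has a single divisor of degree $n$. Thus $\|X_k\|\asymp2^{-k/n}$ for every $n$ and every stabilizing $X_0$. This confirms the rate suggested in [3] as an exact order of magnitude. For $n\le3$ it is also confirmed as a limit of ratios.

**Example 4.2.** Let $A$ have characteristic polynomial $(s^2+1)^2$, and let $D=bb^T$ with $(A,b)$ controllable. Both eigenvalues are of type (ii). For every stabilizing $X_0$, the sequence $2^{k/2}X_k$ converges to a matrix of rank two.

**Example 4.3.** The term $k^2/2$ in Theorems 2.1(3) and 3.1(1) cannot be improved. Take

$$A=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad D=I,\qquad X_0=\begin{pmatrix}2&1\\1&2\end{pmatrix},$$

and let $y_k$ be the off-diagonal entry of $X_k$. The $(1,2)$ entry of (2.1) gives

$$y_{k+1}=\frac{\operatorname{tr}H_k}{1+\operatorname{tr}X_k}\,y_k.$$

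Since $\mathcal R(X_0)=\left(\begin{smallmatrix}5&5\\5&9\end{smallmatrix}\right)>0$ and $A_0$ is stable, we have $H_0>0$. For $k\ge1$ we have $H_k\ge0$, and $H_k\ne0$ since otherwise the sequence would become constant. Thus all $y_k$ are positive.

By Theorem 2.1, $y_{k+1}/y_k\asymp2^{-k}$, so $y_k=2^{-k^2/2+O(k)}$. The matrices in $\mathcal N$ are diagonal. Hence the off-diagonal entries of $X_k-2^{-k}Z$ and $X_k-2H_k$ are $y_k$ and $2y_{k+1}-y_k$. Both have modulus $2^{-k^2/2+O(k)}$.

## Appendix

Here we prove Lemma 2.5. We rescale the error on the root subspace and pass to a limit, which is a Newton sequence for (1.3) defined for all integer indices. This follows the usual pattern of a blow-up argument in the theory of differential equations.

Matrix entries with an index greater than $q$ are understood to be zero. For a Hermitian $q\times q$ matrix $Y=(y_{ij})\ge0$, put

$$\nu=\nu(Y)=\max_i y_{ii}^{1/(2i-1)},\qquad\text{so that}\qquad|y_{ij}|\le\nu^{i+j-1}.$$

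We shall meet vectors $g_i,h_i\in\mathbb C^m$ that satisfy

$$y_{i+1,j}+y_{i,j+1}=g_i^*g_j-h_i^*h_j,\qquad1\le i,j\le q. \tag{A.1}$$

Taking $j=i$ gives

$$\|h_i\|\le\|g_i\|+2\nu^i. \tag{A.2}$$

**Lemma A.1.** *There are $\eta_0>0$ and $K$, depending only on $q$ and $m$, with the following property. If $Y\ge0$, (A.1) holds, and $\|g_i\|\le|y_{1i}|+\eta_0\nu^i$ for all $i$, then $\nu\le Ky_{11}$ and $\|h_1\|\le Ky_{11}$.*

*Proof.* The case $\nu=0$ is trivial. The statement is unchanged if $y_{ij},g_i,h_i$ are multiplied by $t^{i+j-1},t^i,t^i$ with $t>0$, so we may assume $\nu=1$. For $\eta_0\le1$, all the data are then bounded.

If no $\eta_0$ and $K$ gave the first inequality, a limit would yield a solution of (A.1) with $\nu=1$, $y_{11}=0$ and $\|g_i\|\le|y_{1i}|$. Suppose that $y_{ii}=0$ in this solution. Then the $i$th row and column vanish, so $g_i=0$, and $h_i=0$ by the $(i,i)$ equation. If $i<q$, the $(i,i+1)$ equation now gives $y_{i+1,i+1}=0$. By induction $Y=0$, a contradiction.

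The second inequality follows from the first and (A.2), after enlarging $K$. □

Now let $\lambda$, $w$ and $v_i$ be as in Lemma 2.5. Write $Y_k=(y_{ij}^{(k)})$, and put

$$a_k=y_{11}^{(k)},\qquad c_k=y_{1q}^{(k)},\qquad \gamma_k=\|B^TE_kv_q\|.$$

By Lemma 2.3, $0<\gamma_k\le2\gamma_{k+1}$.

**Lemma A.2.** *For large $k$ we have $0<a_k\le a_{k-1}=O(a_k)$, and*

$$y_{ij}^{(k)}=O(a_k^{i+j-1}),\qquad E_kv_i=y_{1i}^{(k)}w+O(\varepsilon_{k-1}a_k^i). \tag{A.3}$$

*Proof.* Put $g_i=B^TE_kv_i$, $h_i=B^TH_{k-1}v_i$ and $\nu=\nu(Y_k)$. Then $\nu\to0$, and $\nu>0$ because $\gamma_k>0$. By (2.1) and (2.2), the matrix $Y_k$ satisfies (A.1), and

$$(A_+-\lambda I)^*E_kv_i=-E_kv_{i+1}+E_kBg_i-H_{k-1}Bh_i.$$

From (2.3) and (A.2) we obtain

$$E_kv_i-y_{1i}^{(k)}w=O\big(\|E_kv_{i+1}\|+\varepsilon_{k-1}\|E_kv_i\|+\varepsilon_{k-1}\nu^i\big).$$

Since $|y_{1i}^{(k)}|\le\nu^i$, downward induction on $i$ gives $E_kv_i=O(\nu^i)$. It follows that

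$$E_kv_i=y_{1i}^{(k)}w+O\big((\nu+\varepsilon_{k-1})\nu^i\big).$$

As $\|B^Tw\|=1$, Lemma A.1 applies for large $k$. Thus $a_k\le\nu\le Ka_k=O(\varepsilon_k)$, which proves (A.3).

Finally, (A.3) at step $k-1$ gives $\|g_1+h_1\|=\|B^TE_{k-1}v_1\|=(1+o(1))a_{k-1}$. Since $\|g_1\|+\|h_1\|=O(a_k)$, we have $a_{k-1}=O(a_k)$. □

Denote the entries of $Y_k$ by $y_{ij}$ and those of $Y_{k+1}$ by $y'_{ij}$. Substituting (A.3) into (2.1) gives

$$y'_{i+1,j}+y'_{i,j+1}=\overline{y'_{1i}}\,y_{1j}+\overline{y_{1i}}\,y'_{1j}-\overline{y_{1i}}\,y_{1j}+O(\varepsilon_{k-1}a_k^{i+j}). \tag{A.4}$$

It also gives

$$\gamma_k=|c_k|+O(\varepsilon_{k-1}a_k^q). \tag{A.5}$$

A *model sequence of order $q$* is a sequence $(\hat Y_l)_{l\in\mathbb Z}$ of Hermitian $q\times q$ matrices, with $\hat Y_l\ge\hat Y_{l+1}\ge0$, that satisfies (A.4) without the error term. In matrix form, this equation is

$$\hat Y_{l+1}\hat A_l+\hat A_l^*\hat Y_{l+1}=-\hat Y_le_1e_1^T\hat Y_l,\qquad\hat A_l=N-e_1e_1^T\hat Y_l. \tag{A.6}$$

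The first rows follow Newton's iteration for polynomial spectral factorization [9], [10], although we use no results about that iteration. Let $\hat a_l$ and $\hat c_l$ be the $(1,1)$ and $(1,q)$ entries of $\hat Y_l$. We call the sequence *normalized* if $\hat a_0=1$.

The class of model sequences is invariant under shifts of $l$ and under the scaling used in Lemma A.1. That lemma applies with $m=1$, with the $g_i$ forming the first row of $\hat Y_l$ and the $h_i$ forming the first row of $\hat Y_{l-1}-\hat Y_l$. It gives

$$\nu(\hat Y_l)\le K\hat a_l,\qquad\hat a_l\le\hat a_{l-1}\le(1+K)\hat a_l. \tag{A.7}$$

So the normalized model sequences form a compact set under entrywise convergence.

By Lemma A.2 and (A.4), every sequence of indices $k\to\infty$ has a subsequence along which $a_k^{1-i-j}y_{ij}^{(k+l)}$ converges for all $i,j,l$. The limit is a normalized model sequence, which we call a *limit sequence*. It is real if $\lambda=0$.

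**Lemma A.3.** *If one $\hat c_l$ vanishes in a normalized model sequence of order $q\ge2$, then all $\hat Y_l$ have zero last row and column. Their leading blocks then form a normalized model sequence of order $q-1$. In a real model sequence with all $\hat c_l\ne0$, we have $\hat c_{l+1}=\hat c_l/2$.*

*Proof.* The $(q,q)$ equation says that $|\hat c_l|=|\hat c_{l-1}-\hat c_l|$. This proves the last statement. It also shows that $\hat c_l=0$ implies $\hat c_{l-1}=0$. In that case the $(i,q)$ equations show that the last column of $\hat Y_l$ vanishes. The same holds for all earlier indices by induction, and for all later ones by monotonicity. □

**Lemma A.4.**

1. *For each $q\ge1$ there is a constant $K_q$ such that every real normalized model sequence of order $q$ satisfies $\hat a_l\le K_q2^{-l/q}$ for $l\ge0$.*
2. *Under the hypotheses of Lemma 2.5, $\gamma_k\asymp|c_k|\asymp a_k^q$.*

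*Proof.* We begin with an observation about positive sequences. Suppose that $\alpha_{l+1}\le\alpha_l$ and $\beta_l\le2\beta_{l+1}$. Suppose also that, for some $\eta>0$, some integer $T\ge1$ and all $l\ge l_0$,

$$\beta_l\le\eta\alpha_l^q\quad\Longrightarrow\quad\alpha_{l+T}\le2^{-T/q}\alpha_l. \tag{A.8}$$

Put $r_l=\alpha_l^q/\beta_l$. Then $r_{l+1}\le2r_l$. If $r_l\ge1/\eta$, then (A.8) gives $r_{l+T}\le r_l$, and otherwise $r_{l+T}\le2^T/\eta$. Hence

$$r_l\le2^T\max(r_{l_0},2^T/\eta),\qquad l\ge l_0. \tag{A.9}$$

We prove part 1 by induction. For $q=1$ we have $\hat a_l=2^{-l}$. For $q\ge2$, choose $T$ with

$$K_{q-1}2^{-T/(q-1)}<2^{-T/q}.$$

If $\hat c_0=0$, Lemma A.3 and the induction hypothesis give the required bound, and also $\hat a_T<2^{-T/q}$.

By compactness, there is therefore an $\eta>0$ such that every real normalized model sequence with $|\hat c_0|\le\eta$ has $\hat a_T\le2^{-T/q}$. If $\hat c_0\ne0$, shifting and scaling show that (A.8) holds with $\alpha_l=\hat a_l$, $\beta_l=|\hat c_l|=2^{-l}|\hat c_0|$ and $l_0=0$. Multiplying (A.9) by $|\hat c_0|$ and using (A.7), we obtain

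$$2^l\hat a_l^q\le2^T\max(1,2^TK^q/\eta).$$

This completes the induction.

For part 2, take the same $T$. We claim that (A.8) holds for $\alpha_k=a_k$ and $\beta_k=\gamma_k$, with some $\eta$ and $l_0$. Otherwise there are indices $k\to\infty$ with $\gamma_k/a_k^q\to0$ and $a_{k+T}>2^{-T/q}a_k$. By (A.5), they yield a limit sequence with $\hat c_0=0$ and $\hat a_T\ge2^{-T/q}$.

By Lemma A.3, this limit sequence reduces to one of order $q-1$. The reduced sequence is real, because either $\lambda=0$ or $q-1=1$. This contradicts the choice of $T$.

Now (A.9) gives $a_k^q=O(\gamma_k)$. The remaining estimates follow from (A.3) and (A.5). □

The next lemma compares upper and lower bounds of an orbit, a standard device for rational difference equations [6]. For $q=2$, the solutions it singles out are those exhibited in [3, Example 2.1].

**Lemma A.5.** *Let $q=2$ or $q=3$. There is a number $\chi_q>0$ such that every real normalized model sequence of order $q$ with $\inf_l|\hat c_l|/\hat a_l^q>0$ satisfies $\hat c_l=\chi_q\hat a_l^q$ for all $l$.*

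*Proof.* By Lemma A.3 and (A.7), $2^{l/q}\hat a_l$ lies between two positive constants for all $l\in\mathbb Z$. We drop the hats, and a prime denotes the next index. Put

$$t=2a'/a-1\in(-1,1].$$

It is impossible that $t<0$ at every index, since $a_l$ would then decay at least as fast as $2^{-l}$. Below, the subscripts $+$ and $-$ denote the supremum and infimum over $l\in\mathbb Z$.

Let $q=2$. The $(1,1)$ equation gives $c=2c'=ta^2$. Thus $t$ has constant sign, which must be positive. We have $t_->0$ and

$$t'=\frac{2t}{(1+t)^2}.$$

The right side is increasing on $(0,1]$. Taking suprema and infima gives $(1+t_+)^2\le2\le(1+t_-)^2$. So $t$ is constant, and $\chi_2=\sqrt2-1$.

Let $q=3$. Write the first row as $(a,b,c)$, and put $\beta=2b'-b$. Since $c'=c/2$, the equations with indices $(1,1)$, $(1,3)$, $(2,2)$ and $(2,3)$ give

$$2b'=ta^2,\qquad tac=2y'_{23}=b\beta,\qquad2y'_{33}=\beta c.$$

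As $c'\ne0$ and $Y'\ge0$, we have $y'_{33}>0$, so $\beta c>0$. Consequently $t$, $b$ and $b'$ have the same sign. They are nonzero, since otherwise $\beta=0$. This sign is the same at all indices, and hence is positive.

If $c<0$, then $\beta<0$ at all indices, so $b_{-l}\ge2^lb_0$ for $l\ge0$. This contradicts $b_{-l}\le K^2a_{-l}^2=O(2^{2l/3})$. Thus $c>0$.

Put $x=c/(ab)>0$. Then $\beta=xta^2$ and $b+\beta=ta^2$, so

$$b=(1-x)ta^2,\qquad c=x(1-x)ta^3.$$

Hence $x<1$, and the hypothesis gives $x_->0$ and $t_->0$. From $a'=(1+t)a/2$, $b'=ta^2/2$ and $c'=c/2$ we find

$$x'=\frac{2x(1-x)}{1+t},\qquad t'=\frac{2t}{(1+t)^2(1-x')}.$$

In particular $x_+\le1/2$. The function $x(1-x)$ is increasing on $(0,1/2]$, and $t/(1+t)^2$ is increasing on $(0,1]$. Taking suprema and infima therefore gives

$$1+t_-\le2(1-x_+),\qquad2(1-x_-)\le1+t_+,$$

$$(1+t_+)^2(1-x_+)\le2\le(1+t_-)^2(1-x_-).$$

Combining these inequalities, we obtain

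$$(1+t_+)^2(1+t_-)\le4\le(1+t_-)^2(1+t_+).$$

Thus $t_+=t_-=4^{1/3}-1$, and then $x_+=x_-=1-2^{-1/3}$. This determines $\chi_3=x(1-x)t$. □

*Proof of Lemma 2.5.* By Lemma A.4(2), the quantity $\theta_k=|\operatorname{Im}c_k|/|c_k|$ is defined for large $k$. We first show that

$$\theta_k\to0,\qquad\text{and}\qquad\sum\theta_k<\infty\ \text{ if }\ \sum\varepsilon_k<\infty. \tag{A.10}$$

If $\lambda=0$, then $\theta_k=0$. Otherwise $q=2$, and the $(1,2)$ equation of (A.4) reads

$$y_{22}^{(k+1)}=a_kc_{k+1}-(a_k-a_{k+1})c_k+O(\varepsilon_{k-1}a_k^3).$$

The left side is real. With $d_k=1-a_{k+1}/a_k\in[0,1]$, it follows that

$$\operatorname{Im}c_{k+1}=d_k\operatorname{Im}c_k+O(\varepsilon_{k-1}a_k^2).$$

Put $\phi_k=a_k^{1/2}|\operatorname{Im}c_k|/\gamma_k^{5/4}$. Lemma A.4(2) gives $\phi_k\asymp\theta_k$. Since $\gamma_k\le2\gamma_{k+1}$, we have

$$\phi_{k+1}\le2^{5/4}d_k(1-d_k)^{1/2}\phi_k+O(\varepsilon_{k-1}).$$

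The maximum of $d(1-d)^{1/2}$ on $[0,1]$ is $2/\sqrt{27}$. So the coefficient of $\phi_k$ is at most $(512/729)^{1/4}<1$, and (A.10) follows.

Return to general $q$. The $(q,q)$ equation of (A.4), together with $|c_k|\asymp a_k^q$, gives

$$2\operatorname{Re}(\overline{c_k}c_{k+1})=|c_k|^2\big(1+O(\varepsilon_{k-1})\big).$$

Since $|c_{k+1}|\asymp|c_k|$ and $\theta_k\to0$, this implies

$$\operatorname{Re}c_{k+1}=\tfrac12\big(1+O(\varepsilon_{k-1}+\theta_k)\big)\operatorname{Re}c_k. \tag{A.11}$$

Hence $c_k$ decays geometrically, and so does $a_k$. With Lemma A.2, this proves part 1.

Assume from now on that $\sum\varepsilon_k<\infty$. By (A.10) and (A.11), $2^kc_k$ has a nonzero real limit. Thus $a_k\asymp2^{-k/q}$.

Every limit sequence is real, by (A.10) if $\lambda\neq0$. By Lemma A.4(2), it also satisfies $\inf_l|\hat c_l|/\hat a_l^q>0$. If $q\le3$, Lemma A.5 gives $\hat c_0=\chi_q$ for every limit sequence. Therefore $c_k/a_k^q\to\chi_q$, and $2^{k/q}a_k$ has a positive limit. This proves part 2.

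Suppose that part 3 fails, and pass to a subsequence on which $\|V^*S_kV\|$ is bounded away from zero. Omitting the index $k$, put

$$R=SA_k+A_k^TS,\qquad s_{ij}=v_i^*Sv_j,\qquad\tau=\max_{i,j}|s_{ij}|\,a^{2-i-j}.$$

Then $R=o(a^{2q-1})$, and $\tau$ is bounded away from zero. From $\mathcal L(S)=R+SDE+EDS$ and (2.2),

$$(A_+-\lambda I)^*Sv_i=-Sv_{i+1}+Rv_i+SDEv_i+EDSv_i.$$

By (2.3) and (A.3),

$$Sv_i-s_{1i}w=O\big(\|Sv_{i+1}\|+a^i+\varepsilon_k\|Sv_i\|\big).$$

Downward induction on $i$ gives $Sv_i=O(\tau a^{i-1})$, and then $Sv_i=s_{1i}w+o(\tau a^{i-1})$. Using (A.3) again, we obtain

$$s_{i+1,j}+s_{i,j+1}=\overline{s_{1i}}\,y_{1j}+\overline{y_{1i}}\,s_{1j}+o(\tau a^{i+j-1}).$$

Pass to a further subsequence that defines a limit sequence $(\hat Y_l)$, and along which the matrices with entries $s_{ij}a^{2-i-j}/\tau$ converge. Their limit $\hat S$ is nonzero and satisfies

$$\hat S\hat A_0+\hat A_0^*\hat S=0.$$

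We claim that $\hat A_0$ is stable. Let $\hat A_0x=\mu x$ with $x\ne0$ and $\operatorname{Re}\mu\ge0$. By (A.6),

$$0\le2(\operatorname{Re}\mu)\,x^*\hat Y_1x=-|e_1^T\hat Y_0x|^2.$$

So $e_1^T\hat Y_0x=0$ and $Nx=\mu x$. Thus $x$ is a multiple of $e_q$, and $\hat c_0=0$, contrary to Lemma A.4(2). This proves the claim.

Theorem 1.2 now gives $\hat S=0$, a contradiction. This proves part 3. □

## References

1. D. W. Decker, H. B. Keller and C. T. Kelley, *Convergence rates for Newton's method at singular points*, SIAM J. Numer. Anal. **20** (1983), 296–314.
2. C.-H. Guo, *Newton's method for discrete algebraic Riccati equations when the closed-loop matrix has eigenvalues on the unit circle*, SIAM J. Matrix Anal. Appl. **20** (1998), 279–294.
3. C.-H. Guo and P. Lancaster, *Analysis and modification of Newton's method for algebraic Riccati equations*, Math. Comp. **67** (1998), 1089–1105.
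4. T.-M. Huang and W.-W. Lin, *Structured doubling algorithms for weakly stabilizing Hermitian solutions of algebraic Riccati equations*, Linear Algebra Appl. **430** (2009), 1452–1478.
5. C. T. Kelley, *A Shamanskii-like acceleration scheme for nonlinear equations at singular roots*, Math. Comp. **47** (1986), 609–623.
6. M. R. S. Kulenović and G. Ladas, *Dynamics of second order rational difference equations*, Chapman & Hall/CRC, 2002.
7. P. Lancaster and L. Rodman, *Algebraic Riccati equations*, Oxford University Press, 1995.
8. F. Poloni, *Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction*, arXiv:2005.08903 (2020).
9. Z. Vostrý, *New algorithm for polynomial spectral factorization with quadratic convergence* II, Kybernetika **12** (1976), 248–259.
10. G. Wilson, *Factorization of the covariance generating function of a pure moving average process*, SIAM J. Numer. Anal. **6** (1969), 1–7.
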